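\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bonus}{\mathrm{bonus}}
\newcommand{\ang}[1]{\langle #1\rangle}
\renewcommand{\algorithmicrequire}{\textbf{Parameters:}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{theoremagain}{Theorem 1}
\newtheorem*{propositionagain}{Proposition 1}

\title{Counting Epochs Suffices\\ for Lazily Re-Randomized Confidence Bonuses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimistic linear bandit algorithms can replace the elliptical bonus with the largest prediction of an ensemble fitted to random noise. \citet{ash2022} showed that, with $A$ fixed actions in $d$ dimensions, a lazy version of this scheme has regret $\tilde O(d\sqrt{T\log(AT/\delta)})$ and redraws its noise only $\tilde O(d\log(AT/\delta)\log T)$ times. We give a short, self-contained proof in which the first bound is a consequence of the second. An epoch of length $n$ costs about $\sqrt{dn}$, so $K$ epochs cost about $\sqrt{dKT}$. The argument needs neither the elliptical potential lemma nor a comparison of stale and current confidence widths. Lengthening the epochs preserves the regret bound, reduces the number of redraws to $O(d\log T)$, and makes self-normalized concentration unnecessary as well.
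\end{abstract}

\section{Introduction}

Most analyses of optimistic exploration have two steps. They bound each round's regret by the confidence width of the chosen action, and then show that these widths have a small sum. In linear bandits, the second step is the elliptical potential lemma \citep{abbasi2011,lattimore2020}. An algorithm that seldom updates its model appears to need a third step, because it acts on stale widths while the lemma concerns current ones.

Lazy-ACB \citep{ash2022} is such an algorithm. Its \emph{anti-concentrated confidence bound} (ACB) is the largest absolute prediction of an ensemble of regressors with Gaussian targets. It selects an optimistic action, repeats that action for an \emph{epoch} whose length is inversely proportional to the squared bonus, and then draws new targets. The original analysis takes all three steps. It estimates the growth of the covariance determinant within an epoch from above and from below, each time by expanding rank-one inverse updates and comparing a sum with an integral. The lower estimate counts the epochs. The upper estimate, combined with a matrix norm comparison, converts stale widths to current ones, and the elliptical potential lemma sums them.

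We observe that the count alone is enough. If the selected action has bonus $b$, optimism bounds its gap by $2b$, and the algorithm plays it for $n\approx\gamma/b^2$ rounds, where $\gamma$ is a parameter. The epoch therefore costs at most about $2nb\approx2\sqrt{\gamma n}$. No matrix appears in this expression, and summing it over $K$ epochs gives at most $2\sqrt{\gamma KT}$.

\subsection{Our contributions}

We prove both guarantees of the lazy re-randomization theorem of \citet{ash2022} from this observation. The upper determinant estimate, the norm comparison and the elliptical potential lemma all drop out. The lower determinant estimate becomes one line, since an entire epoch is a single rank-one update. The two probabilistic inputs are standard, and we include short proofs of both.

The argument applies to every $\gamma>0$. Raising $\gamma$ by a logarithmic factor removes the factor $\log(AT/\delta)$ from the number of re-randomizations and leaves the regret bound unchanged. In this regime, the confidence ellipsoid also follows from the epoch count, so the only concentration inequalities needed are scalar ones.

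\subsection{Related work}

\paragraph{Rarely switching bandits.}
Counting updates by determinant growth is due to \citet{abbasi2011}, whose analysis of rarely switching OFUL has the three steps described above. The same count underlies the elliptical potential count lemma (\citealp[Exercise 19.3]{lattimore2020}; \citealp{gales2022}). The work closest to ours, apart from \citet{ash2022}, is that of \citet{calandriello2022}, who repeat a candidate for a time inversely proportional to its posterior variance. They too bound each round's regret by a multiple of the current width. Summing square-root costs over epochs is familiar from doubling arguments in tabular problems \citep{jaksch2010}. Our contribution is to notice that the schedule of Lazy-ACB permits this accounting directly.

\paragraph{Randomized exploration.}
\citet{kveton2019} and \citet{ishfaq2021} explore by regressing on freshly perturbed histories. \citet{kitamura2026} simplify the analysis of Thompson sampling by taking the absolute value of a perturbation drawn in every round, obtaining regret $\tilde O(d^{3/2}\sqrt T)$. \citet{janz2026} and \citet{hwang2026} analyze ensemble sampling, which retains its perturbations. These algorithms differ from the lazy scheme studied here.

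\paragraph{Confidence ellipsoids.}
Lemma~\ref{lem:ridge} uses the method of mixtures \citep{delapena2004,abbasi2011}, with the regularization bias absorbed into the mixture as in \citet{flynn2023} and \citet{kirschner2025}. Its replacement in Appendix~\ref{sec:long} is the projection bound of \citet[Lemma 8]{zanette2020}, applied to whole epochs. Paying one estimation error per batch, with batches counted by a determinant, also appears in \citet{du2021}.

\section{Preliminaries}

Fix a horizon $T\ge2$, a failure probability $\delta\in(0,1)$, and a set $\Acal\subset\R^d$ of $A\ge2$ actions, each of norm at most $B$. In round $t$ the learner plays $a_t\in\Acal$ and observes $r_t=\ang{a_t,\theta^*}+\eps_t$, where $\|\theta^*\|\le W$. The noise is conditionally $\sigma^2$-subgaussian: given everything that precedes it, including the learner's random draws, $\E\, e^{u\eps_t}\le e^{u^2\sigma^2/2}$ for all $u\in\R$. Here $B,W,\sigma>0$. With $a^*$ an optimal action, the regret is
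\[
R(T):=\sum_{t=1}^T\ang{a^*-a_t,\theta^*}.
\]

Write $\|x\|_V:=\sqrt{x^\top Vx}$. Throughout, $\lambda:=\sigma^2/W^2$ and
\[
V_t:=\lambda I+\sum_{s<t}a_sa_s^\top,\qquad
\hat\theta_t:=V_t^{-1}\sum_{s<t}r_sa_s .
\]
The eigenvalues of $V_t$ sum to at most $\lambda d+TB^2$, so the AM--GM inequality gives
\begin{equation}\label{eq:det}
\log\frac{\det V_t}{\det V_1}\le D:=d\log\Big(1+\frac{TB^2}{\lambda d}\Big)
\qquad\text{for all }t\le T.
\end{equation}
We use $\tilde O(\cdot)$ to hide powers of $\log T$ and $\log(1/\delta)$.

\section{Epoch counting for lazily re-randomized ACB}

Algorithm~\ref{alg:lazy} is Lazy-ACB written one epoch at a time, with its regressions in closed form. The vector $y_0^{(j)}$ collects the targets of the $d$ warm-start examples. Let $K$ be the number of epochs, which is also the number of times the targets are drawn.

\begin{algorithm}[h]
\caption{Lazy-ACB \citep{ash2022}}
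\label{alg:lazy}
\begin{algorithmic}[1]
\REQUIRE ensemble size $M$; $\beta,\gamma,\lambda>0$
\STATE Set $t:=1$
\WHILE{$t\le T$}
\STATE For each $j\in[M]$, draw fresh independent $y_0^{(j)}\sim\Ncal(0,I_d)$ and $y_1^{(j)},\dots,y_{t-1}^{(j)}\sim\Ncal(0,1)$
\STATE Fit $w_t^{(j)}:=V_t^{-1}\big(\sqrt\lambda\,y_0^{(j)}+\sum_{s=1}^{t-1}y_s^{(j)}a_s\big)$ for each $j\in[M]$
\STATE Set $\bonus_t(a):=\beta\max_{j\in[M]}|\ang{a,w_t^{(j)}}|$ for each $a\in\Acal$
\STATE Select $a_t\in\arg\max_{a\in\Acal}\,\ang{a,\hat\theta_t}+\bonus_t(a)$
\STATE Play $a_t$ for $n:=\min\{\lceil\gamma/\bonus_t(a_t)^2\rceil,\;T-t+1\}$ rounds, reading $\gamma/0$ as $\infty$
\STATE Set $t:=t+n$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

In the next two statements, $B$, $W$ and $\sigma$ are treated as constants.

\begin{theorem}[Lazy re-randomization; \citealp{ash2022}]\label{thm:main}
With $M=\Theta(\log(AT/\delta))$, a suitable $\beta$, and $\gamma=\frac{\pi\log2}{2}\beta^2$, Algorithm~\ref{alg:lazy} satisfies, with probability at least $1-\delta$,
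\[
R(T)\le\tilde O\big(d\sqrt{T\log(AT/\delta)}\big)
\qquad\text{and}\qquad
K\le O\big(d\log(AT/\delta)\log T\big).
\]
\end{theorem}

Appendix~\ref{sec:proofs} states this with explicit parameters and the full dependence on $B$, $W$ and $\sigma$, and proves it. It also records three small repairs to the detailed statement in \citet{ash2022}, none of which affects the bounds above.

The regret bound depends on the schedule essentially through the product $\gamma K$. The bound on $K$ falls like $1/\gamma$ until each epoch doubles the determinant, so epochs can be lengthened up to that point at no cost.

\begin{proposition}[Longer epochs]\label{prop:long}
With $M=\Theta(\log(AT/\delta))$, a suitable $\beta$, and $\gamma=\Theta(\beta^2\log(AT/\delta))$, Algorithm~\ref{alg:lazy} satisfies the regret bound of Theorem~\ref{thm:main} together with $K\le O(d\log T)$, with probability at least $1-\delta$.
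\end{proposition}

The proof is in Appendix~\ref{sec:long}. With so few epochs, the estimator depends on only $O(d\log T)$ noise totals, and we can afford to bound each of them separately.

\section{Conclusion}

The schedule of Lazy-ACB ties the length of each epoch to an upper bound on its gap, so a bound on the number of epochs is already a regret bound. This argument relies on repeating an action and on drawing fresh targets for each epoch. It does not address changing action sets, or the variant of ACB that never redraws its targets.

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}, 2011.

\bibitem[Ash et~al.(2022)]{ash2022}
J.~T. Ash, C.~Zhang, S.~Goel, A.~Krishnamurthy, and S.~Kakade. Anti-concentrated confidence bonuses for scalable exploration. In \emph{ICLR}, 2022. arXiv:2110.11202.

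\bibitem[Calandriello et~al.(2022)]{calandriello2022}
D.~Calandriello, L.~Carratino, A.~Lazaric, M.~Valko, and L.~Rosasco. Scaling Gaussian process optimization by evaluating a few unique candidates multiple times. arXiv:2201.12909, 2022.

\bibitem[de~la Pe\~na et~al.(2004)]{delapena2004}
V.~H. de~la Pe\~na, M.~J. Klass, and T.~L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Annals of Probability}, 32, 2004.

\bibitem[Du et~al.(2021)]{du2021}
S.~Du, S.~Kakade, J.~Lee, S.~Lovett, G.~Mahajan, W.~Sun, and R.~Wang. Bilinear classes: a structural framework for provable generalization in RL. In \emph{ICML}, 2021.

\bibitem[Flynn et~al.(2023)]{flynn2023}
H.~Flynn, D.~Reeb, M.~Kandemir, and J.~Peters. Improved algorithms for stochastic linear bandits using tail bounds for martingale mixtures. arXiv:2309.14298, 2023.

\bibitem[Gales et~al.(2022)]{gales2022}
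S.~Gales, S.~Sethuraman, and K.-S. Jun. Norm-agnostic linear bandits. arXiv:2205.01257, 2022.

\bibitem[Hwang and Oh(2026)]{hwang2026}
T.~Hwang and M.-h. Oh. Linear ensemble sampling with smaller ensembles. arXiv:2609.13954, 2026.

\bibitem[Ishfaq et~al.(2021)]{ishfaq2021}
H.~Ishfaq, Q.~Cui, V.~Nguyen, A.~Ayoub, Z.~Yang, Z.~Wang, D.~Precup, and L.~Yang. Randomized exploration for reinforcement learning with general value function approximation. In \emph{ICML}, 2021.

\bibitem[Jaksch et~al.(2010)]{jaksch2010}
T.~Jaksch, R.~Ortner, and P.~Auer. Near-optimal regret bounds for reinforcement learning. \emph{JMLR}, 11, 2010.

\bibitem[Janz et~al.(2026)]{janz2026}
D.~Janz, A.~Akhavan, and C.~Szepesv\'ari. Sharp analysis of linear ensemble sampling. arXiv:2602.08026, 2026.

\bibitem[Kirschner et~al.(2025)]{kirschner2025}
J.~Kirschner, A.~Krause, M.~Meziu, and M.~Mutn\'y. Confidence estimation via sequential likelihood mixing. arXiv:2502.14689, 2025.

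\bibitem[Kitamura et~al.(2026)]{kitamura2026}
T.~Kitamura, S.~Liu, and C.~Szepesv\'ari. Randomized exploration for linear bandits via absolute perturbations. arXiv:2606.28616, 2026.

\bibitem[Kveton et~al.(2019)]{kveton2019}
B.~Kveton, C.~Szepesv\'ari, M.~Ghavamzadeh, and C.~Boutilier. Perturbed-history exploration in stochastic linear bandits. In \emph{UAI}, 2019.

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Zanette et~al.(2020)]{zanette2020}
A.~Zanette, A.~Lazaric, M.~Kochenderfer, and E.~Brunskill. Learning near optimal policies with low inherent Bellman error. In \emph{ICML}, 2020. arXiv:2003.00153.

\end{thebibliography}

\appendix

\section{Proof of the lazy re-randomization theorem}
\label{sec:proofs}

Say that $(M,\beta)$ is \emph{tuned to radius} $\rho>0$ if one of the following holds:
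\[
\text{(i)}\ \ \beta=\rho\sqrt{\tfrac{2}{\pi\log2}},\ \ M=\lceil3\log(3AT/\delta)\rceil;
\qquad
\text{(ii)}\ \ \beta=7\rho,\ \ M=\lceil\log(AT/\delta)\rceil.
\]
We also set
\[
\bar\beta:=\sigma\Big(1+\sqrt{2D+2\log(T/\delta)}\Big),\qquad
L:=2\log\frac{6MAT}{\delta},\qquad
\Lambda:=\log\Big(e+\frac{TBW}{\sigma d}\Big).
\]

\subsection{Useful lemmas}

\begin{lemma}[Size of the bonus]\label{lem:bonus}
Let $(M,\beta)$ be tuned to radius $\rho$. With probability at least $1-2\delta/3$, for every round $t$ that starts an epoch and every $a\in\Acal$,
\[
\rho\,\|a\|_{V_t^{-1}}\le\bonus_t(a)\le\beta\sqrt L\,\|a\|_{V_t^{-1}}.
\]
\end{lemma}

\begin{proof}
Condition on the history before round $t$, which determines $V_t$ and whether an epoch starts at $t$. If one does, the $w_t^{(j)}$ are independent centered Gaussians with covariance $V_t^{-1}V_tV_t^{-1}=V_t^{-1}$. Thus $\bonus_t(a)$ has the law of $\beta\|a\|_{V_t^{-1}}\max_j|Z_j|$, for independent standard normals $Z_1,\dots,Z_M$.

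The upper bound fails with probability at most $2Me^{-L/2}=\delta/(3AT)$. The lower bound fails with probability at most $p^M$, where $p:=\Pr(|Z_1|<\rho/\beta)$. In case (i), $\rho/\beta<1.05$, so $p<0.71<e^{-1/3}$. In case (ii), $p\le\sqrt{2/\pi}/7<1/(3e)$. Either way $p^M\le\delta/(3AT)$. Sum over the $AT$ pairs $(a,t)$.
\end{proof}

\begin{lemma}[Error of the estimator]\label{lem:ridge}
With probability at least $1-\delta/3$, we have $\|\hat\theta_t-\theta^*\|_{V_t}\le\bar\beta$ for all $t\le T$.
\end{lemma}

\begin{proof}
Let $Q_t:=\|\hat\theta_t-\theta^*\|_{V_t}^2/\sigma^2$, and for $v\in\R^d$ put
\[
z_t:=\frac{V_t(\hat\theta_t-\theta^*)}{\sigma}=\frac1\sigma\Big(\sum_{s<t}\eps_sa_s-\lambda\theta^*\Big),
\qquad
\Phi_t(v):=\exp\Big(\ang{v,z_t}-\tfrac12\|v\|_{V_t}^2\Big).
\]
The ratio $\Phi_{t+1}(v)/\Phi_t(v)=\exp(\ang{v,a_t}\eps_t/\sigma-\ang{v,a_t}^2/2)$ has conditional mean at most $1$, so $\E\,\Phi_t(v)\le\Phi_1(v)$. Integrate this inequality over $v$, using Tonelli's theorem and the Gaussian integral
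\[
\int_{\R^d}\Phi_t(v)\,dv=(2\pi)^{d/2}(\det V_t)^{-1/2}e^{Q_t/2}.
\]
By \eqref{eq:det} and $Q_1=\lambda\|\theta^*\|^2/\sigma^2\le1$, we get $\E\,e^{Q_t/2}\le e^{(1+D)/2}$. Markov's inequality and a union bound give $Q_t\le1+D+2\log(3T/\delta)$ for all $t\le T$, with probability at least $1-\delta/3$. This threshold is at most $(\bar\beta/\sigma)^2$, because the cross term in that square is at least $2\sqrt{2\log2}>2\log3$.
\end{proof}

\subsection{Regret bound}

\begin{theoremagain}[Lazy re-randomization, explicit form]
Let $(M,\beta)$ be tuned to radius $\bar\beta$, and let $\gamma>0$. With probability at least $1-\delta$, Algorithm~\ref{alg:lazy} satisfies
\begin{equation}\label{eq:main}
K\le1+D\Big(1+\frac{\beta^2L}{\gamma}\Big)
\qquad\text{and}\qquad
R(T)\le2\sqrt{\gamma KT}+2BWK.
\end{equation}
For $\gamma=\frac{\pi\log2}{2}\beta^2$, it follows that $K\le O(d\Lambda\log(AT/\delta))$ and
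\begin{equation}\label{eq:rate}
R(T)\le O\Big(\sigma d\sqrt{T\log A}\,\log(T/\delta)\,\Lambda+BWd\Lambda\log(AT/\delta)\Big).
\end{equation}
The second term in \eqref{eq:rate} can be omitted when $BW=O(\sigma)$.
\end{theoremagain}

\begin{proof}
Work on the events of both lemmas. Consider an epoch that starts at round $t$ and lasts $n$ rounds, and write $b:=\bonus_t(a_t)$.

\emph{Counting epochs.} Unless the epoch is the last, $n\ge\gamma/b^2$. Since $V_{t+n}=V_t+na_ta_t^\top$, the upper bound in Lemma~\ref{lem:bonus} gives
\[
\frac{\det V_{t+n}}{\det V_t}=1+n\|a_t\|^2_{V_t^{-1}}\ge1+\frac{\gamma}{\beta^2L}.
\]
Hence $(K-1)\log(1+\gamma/(\beta^2L))\le D$ by \eqref{eq:det}. The bound on $K$ follows from $\log(1+x)\ge x/(1+x)$.

\emph{Summing regret.} The two lemmas give $|\ang{a,\hat\theta_t-\theta^*}|\le\bar\beta\|a\|_{V_t^{-1}}\le\bonus_t(a)$ for every $a\in\Acal$. By the choice of $a_t$,
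\[
\ang{a^*,\theta^*}\le\ang{a^*,\hat\theta_t}+\bonus_t(a^*)\le\ang{a_t,\hat\theta_t}+b\le\ang{a_t,\theta^*}+2b.
\]
Every epoch, including the last, has $(n-1)b^2\le\gamma$. Charge its first round the trivial bound $2BW$. The remaining rounds cost at most $2(n-1)b\le2\sqrt{\gamma n}$. The $K$ epoch lengths sum to $T$, so their square roots sum to at most $\sqrt{KT}$. This proves \eqref{eq:main}.

\emph{Substituting parameters.} If $T<d$, the remaining claims follow from $K\le T$ and $R(T)\le2BWT$. Otherwise $TB^2/(\lambda d)\le(TBW/(\sigma d))^2$, so $D\le2d\Lambda$. Then $\beta^2=O(\sigma^2d\Lambda\log(T/\delta))$ and $L=O(\log(AT/\delta))$, which give the stated bound on $K$ and
\begin{equation}\label{eq:product}
\gamma K\le O\big(\sigma^2d^2\Lambda^2\log(T/\delta)\log(AT/\delta)\big).
\end{equation}
Since $\log(AT/\delta)=O(\log A\cdot\log(T/\delta))$, we obtain \eqref{eq:rate}. If $BW=O(\sigma)$, then $K\le T$ and $\gamma\ge\sigma^2$ imply $BWK=O(\sqrt{\gamma KT})$. For constant $B,W,\sigma$ we have $\Lambda=O(\log T)$, which yields the form in the main text.
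\end{proof}

\paragraph{Comparison with the original statement.}
The detailed statement in Appendix~C of \citet{ash2022} uses our $\lambda$ and $\gamma$, the $\beta$ of tuning (i), and the $M$ of tuning (ii). We have repaired it in three places.
\begin{itemize}
\item \emph{A constant in $M$ or $\beta$.} After a union bound, their Gaussian lower-tail estimate involves the square root of $\log(M/2)-\log\log(AT/\delta)$. This quantity is negative at the printed $M$, and their argument needs $M\ge4\log(AT/\delta)$. Tuning (i) keeps their $\beta$ and enlarges $M$ by a constant factor, while tuning (ii) does the reverse. We make no claim for the printed pair.
\item \emph{The logarithms.} They write $B$ where \eqref{eq:det} requires $B^2$. They also write $\log\max\{1,TBW/(\sigma d)\}$ in place of $\Lambda$. That expression can vanish, although $K\ge1$. It has the same order as $\Lambda$ once $TBW/(\sigma d)\ge e$.
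\item \emph{The term in $BW$.} Their bound omits the second term of \eqref{eq:rate}, as ours does when $BW=O(\sigma)$. In general some such term is necessary. Take $d=1$, $\Acal=\{-B,B\}$ and $\theta^*=\pm W$. For one of the two signs, the first round costs $2BW$ with probability at least $1/2$, whereas the first term of \eqref{eq:rate} tends to $0$ with $\sigma$.
\end{itemize}

\section{Longer epochs}
\label{sec:long}

This section does not use Lemma~\ref{lem:ridge}.

\begin{propositionagain}[Longer epochs, explicit form]
Let $(M,\beta)$ be tuned to radius $\rho:=\sigma\sqrt{1+4D\log(6T^2/\delta)}$, and let $\gamma=\beta^2L$. With probability at least $1-\delta$, Algorithm~\ref{alg:lazy} satisfies $K\le1+2D$ and the regret bound \eqref{eq:rate}, whose second term can again be omitted when $BW=O(\sigma)$.
\end{propositionagain}

\begin{proof}
The counting step above used only Lemma~\ref{lem:bonus}, so $K-1\le2D$ on the event of that lemma.

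The total noise $S$ over a fixed interval of $n$ rounds is $n\sigma^2$-subgaussian, and there are at most $T^2$ intervals. By a Chernoff bound and a union bound, with probability at least $1-\delta/3$ they all satisfy $S^2/n\le2\sigma^2\log(6T^2/\delta)$. Work on both events.

Let $t$ start an epoch, and put $u:=\hat\theta_t-\theta^*$. Denote the actions, lengths and noise totals of the earlier epochs by $x_k$, $n_k$ and $S_k$. Then $V_tu=\sum_kS_kx_k-\lambda\theta^*$, so Cauchy--Schwarz gives
\begin{align*}
\|u\|_{V_t}^2
&=\sum_kS_k\ang{x_k,u}-\lambda\ang{\theta^*,u}\\
&\le\Big(\lambda\|\theta^*\|^2+\sum_k\frac{S_k^2}{n_k}\Big)^{1/2}
\Big(\lambda\|u\|^2+\sum_kn_k\ang{x_k,u}^2\Big)^{1/2}
\le\rho\,\|u\|_{V_t}.
\end{align*}
The last step holds because there are at most $2D$ earlier epochs. Thus $\|\hat\theta_t-\theta^*\|_{V_t}\le\rho$ at the start of every epoch.

The summation step now applies with $\rho$ in place of $\bar\beta$, giving $R(T)\le2\sqrt{\gamma KT}+2BWK$. As before, the case $T<d$ is trivial. For $T\ge d$ we have $\rho^2=O(\sigma^2d\Lambda\log(T/\delta))$, so $\gamma K\le\beta^2L(1+2D)$ satisfies \eqref{eq:product}, and the same regret bounds follow.
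\end{proof}

\end{document}
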